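# Reinforcement Learning with Bounded Eluder Dimension and No Closure: Tight Bounds under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Salakhutdinov and Yang (2020) proved that reinforcement learning with a value class of bounded eluder dimension is efficient when the class contains the Bellman backup of every bounded function. We determine what remains true when the class only contains the optimal $Q$-function. For eluder dimension $d$, horizon $H$, action set $\mathcal A$ and $T$ steps of interaction, we give an online algorithm with regret
$$\mathrm{poly}(d,H,|\mathcal A|,\log T)\cdot\exp\Big(O\big(\sqrt{H\log|\mathcal A|\,\log(d\log T)}\big)\Big)\cdot\sqrt T .$$
It makes no assumption on the transitions. We then show that the exponent is optimal up to a constant factor. The lower bound holds for linear classes, with a generative model, and already with two actions, a case left open by Weisz, Szepesvári and György (2022). Both bounds extend to misspecified classes and give the tight trade-off between approximation error and sample complexity.

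## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to generalize. Usually it does so by fitting values with a function class $\mathcal F$. The least that one can ask of this class is *realizability*: it should contain the optimal action-value function $Q^*$.

Wang, Salakhutdinov and Yang (2020) asked whether a general class $\mathcal F$ is enough for provably efficient learning. They obtained regret $\widetilde O(\mathrm{poly}(dH)\sqrt T)$, where $d$ depends on the eluder dimension and on covering numbers. Their result needs a *closure* assumption: $r+PV\in\mathcal F$ for every bounded function $V$ of the state. Closure lets them propagate exploration bonuses by regression, but it constrains the dynamics heavily. In a deterministic game, for instance, it forces $\mathcal F$ to represent arbitrary functions of the next position.

For bandits, realizability and bounded eluder dimension suffice (Russo and Van Roy, 2013). For stochastic MDPs with few actions, much less is known. The upper bounds that we know of are exponential in $H$ or in $d$. With two actions, we know of no superpolynomial lower bound on the number of samples. This leaves the following question.

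> *How many episodes are needed when all that is known is that $Q^*$ lies in a class of small eluder dimension?*

We answer it up to a constant factor in the exponent.

1. **A subexponential algorithm (Theorem 1).** For every realizable class, $\sqrt T$ regret is achievable with a leading factor $\exp(\widetilde O(\sqrt H))$. The algorithm needs no closure, completeness, coverage, gap or simulator.

2. **A matching lower bound (Theorem 2).** Suppose that $Q^*$ is linear in $p$ known features. Then $\exp(\Omega(\sqrt{H\log|\mathcal A|\log p}))$ episodes are necessary, once $p$ exceeds a fixed polynomial in $H$. This holds for two actions and with a generative model.

3. **The cost of approximation (Theorem 3).** If $Q^*$ is only within $\zeta$ of a linear function, the logarithm of the sample complexity is
$$\Theta\Big(\sqrt{H\log|\mathcal A|\log p}+\frac{H\log|\mathcal A|\log p}{\log(1/\zeta)}\Big).$$

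The precise parameter ranges are given with the theorems. For two actions and a large polynomial dimension, the sample complexity under realizability is $\exp(\Theta(\sqrt{H\log H}))$. It is $2^{\Theta(H)}$ for realizable classes of polynomial log-cardinality with no bound on the eluder dimension (Krishnamurthy et al., 2016), and it is polynomial once closure is added.

### 1.1 Related Work

**RL with general function approximation.** The guarantee of Wang et al. (2020) was refined by Kong et al. (2021) and Agarwal et al. (2023). Jin et al. (2021) weakened closure to Bellman completeness, for which a polynomial-time algorithm is now known in the linear case (Fan, 2026). Realizability suffices if the Bellman errors have low rank (Jiang et al., 2017; Du et al., 2021). It also suffices, with bounded eluder dimension, if transitions and rewards are deterministic (Wen and Van Roy, 2013). Each of these results assumes something about the dynamics beyond the shape of $Q^*$.

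**Lower bounds for linear $Q^*$.** Du et al. (2020) proved an $\Omega(2^H)$ bound when the approximation error is of order $\sqrt{H/p}$. For exact linearity, Weisz et al. (2021a) and Wang et al. (2021) proved exponential bounds using exponentially many actions. Weisz et al. (2022) obtained $2^{\Omega(\min\{p^{1/4},\sqrt H\})}$ using about $\min\{p^{1/4},\sqrt H\}$ actions. We take from them the idea of repeatedly guessing a hidden string for shrinking stakes. Kane et al. (2022) and Liu et al. (2023) proved conditional lower bounds on running time with few actions. Those results do not bound the number of samples.

**Upper bounds for linear $Q^*$.** With a constant number of actions and a simulator, polynomially many queries suffice if $V^*$ is linear (Weisz et al., 2021b). The same holds if $Q^*$ is linear and transitions are deterministic (Weisz et al., 2022). Theorem 2 shows that this fails for stochastic transitions. The closest predecessor of Theorem 1 is an $\exp(\widetilde O(\sqrt H))$ bound for linear values and deterministic transitions (Liu et al., 2023), which also divides the horizon into blocks.

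**Tools.** Our algorithm uses exponential weights with implicit exploration (Auer et al., 2002; Neu, 2015), trajectory trees (Kearns et al., 1999) and minimum-distance tests (Yatracos, 1985). The analysis uses the $\ell_1$ form of the eluder argument (Liu et al., 2022). That corrupted labels cost about $d$ times the total corruption is known from corruption-robust learning (Ye et al., 2023). Here the corruption is the learner's own regret later in the episode.

## 2 Preliminaries

**Episodic Markov Decision Process.** An MDP has countable state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and an initial distribution $\mu$. Its transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$ are unknown. The model of Wang et al. (2020) is the case in which these objects do not depend on $h$. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions.

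The learner plays policies $\pi^1,\dots,\pi^K$, one per episode. We set $T=KH$ and
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
The *suboptimality* of $\pi$ is $\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)]$. A *generative model* returns the reward and a sampled next state for any queried step, state and action. We count $H$ such queries as one episode.

**Additional Notations.** Along a trajectory, write $z_h=(s_h,a_h)$, abbreviate $r_h(z_h)$ to $r_h$, and let
$$\mathrm{gap}_h=V_h^*(s_h)-Q_h^*(z_h)\ge0,\qquad \xi_h=r_h+V^*_{h+1}(s_{h+1})-Q_h^*(z_h).$$
Given the history through $z_h$, the variable $\xi_h$ has mean zero, and $|\xi_h|\le H$. For $h'\le h''$, telescoping gives
$$\sum_{h=h'}^{h''-1}r_h+Q^*_{h''}(z_{h''})=V^*_{h'}(s_{h'})-\sum_{h=h'}^{h''}\mathrm{gap}_h+\sum_{h=h'}^{h''-1}\xi_h .\tag{1}$$
Since $Q_H^*=r_H$, the case $h''=H$ reads
$$\sum_{h=h'}^{H}r_h=Q^*_{h'}(z_{h'})-\sum_{h>h'}\mathrm{gap}_h+\sum_{h=h'}^{H-1}\xi_h .\tag{2}$$
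A superscript $k$ refers to episode $k$.

**Our Assumptions.** The learner is given classes $\mathcal F_h$ of functions from $\mathcal S_h\times\mathcal A$ to $[-1,H+1]$.

**Assumption 1 (Realizability).** For each $h$, some $f_h\in\mathcal F_h$ satisfies $\|f_h-Q_h^*\|_\infty\le\zeta$.

The main case is $\zeta=0$. We carry $\zeta$ through the analysis for use in Section 5.

**Definition 1 (Russo and Van Roy, 2013).** A point $z$ is *$x$-independent* of $z_1,\dots,z_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f(z_i)-f'(z_i))^2\le x^2$ and $|f(z)-f'(z)|>x$. The *eluder dimension* $\dim_E(\mathcal F,\omega)$ is the greatest length of a sequence in which, for a common $x\ge\omega$, each point is $x$-independent of the earlier ones.

Throughout, $d\ge1$ is a known upper bound on $\max_h\dim_E(\mathcal F_h,1/T)$. We assume nothing about covering numbers.

In a *$p$-dimensional linear instance*, the learner knows features $\phi(s,a)$ in the unit ball of $\mathbb R^p$. Each $Q_h^*$ is uniformly within $\zeta\le1$ of some $\langle\phi,w_h\rangle$ with $\|w_h\|_2\le H\sqrt p$. Let $\mathcal F_h$ consist of the linear functions that obey this norm bound and take values in $[-1,H+1]$. Then Assumption 1 holds with $d=O(p\log(2pT))$ (Russo and Van Roy, 2013).

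## 3 Algorithm

**Overview.** We cut the horizon into $R$ blocks and give each block its own learner. A block's learner treats its action sequences as the arms of an adversarial bandit. Its payoff is the reward collected before the last step of the block, plus an optimistic estimate of $Q^*$ at that step. The estimate is fitted to observed returns. No estimate is ever used as a regression target, so closure is not needed.

Fix $1\le R\le H$. Choose $0=h_0<h_1<\dots<h_R=H$ with $h_j-h_{j-1}\le B:=\lceil H/R\rceil$. Block $j$ consists of the steps $h_{j-1}<h\le h_j$.

Let $\mathcal G_h\subseteq\mathcal F_h$ be a $(1/T)$-cover in the supremum norm of size at most $N:=(1+3HT\sqrt d)^d$. Lemma 1 shows that one exists. Let $\Pi_j$ be the set of policies for block $j$ that are greedy, at each step $h$, for some member of $\mathcal G_h$. Ties are broken by a fixed rule, so $|\Pi_j|\le N^B$.

For a failure probability $\delta$, set
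$$M=|\mathcal A|^B,\qquad L=\ln\frac{8TN^{H+1}}\delta,\qquad \gamma=\sqrt{\frac L{MK}},\qquad \alpha=\zeta+\frac1T,$$
$$\rho=9d\ln(2T),\qquad E=16H\sqrt{MTL}+4\alpha T,\qquad \beta_j=\rho^{R-j}E\quad(0\le j\le R).$$

### 3.1 Upper Confidence Bounds from Observed Returns

Let $y_j^k=\sum_{h\ge h_j}r_h^k$. By (2), this is a noisy observation of $Q^*_{h_j}(z^k_{h_j})$, corrupted by the mistakes of later blocks. To tolerate the corruption we use the tests $\mathcal U_j=\{\mathrm{sign}(g-g'):g,g'\in\mathcal G_{h_j}\}$ and the confidence region
$$\mathcal C_j^k=\Big\{g\in\mathcal G_{h_j}:\ \max_{u\in\mathcal U_j}\Big|\sum_{\tau<k}u(z^\tau_{h_j})\big(g(z^\tau_{h_j})-y_j^\tau\big)\Big|\le\beta_j\Big\}.$$
Let $\overline Q_j^k(z)$ be $\max_{g\in\mathcal C_j^k}g(z)$, clipped to $[0,H]$. If $\mathcal C_j^k$ is empty, let $\overline Q_j^k=H$.

> **Algorithm 1: $\mathcal F$-Block-UCB**
>
> Let $\nu_j^1$ be uniform on $\Pi_j$ for each $j$. For $k=1,\dots,K$:
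>
> 1. Draw $\sigma_j^k\sim\nu_j^k$ independently for $j=1,\dots,R$. Play their concatenation $\pi^k$.
> 2. For each $j$, compute the loss
> $$\ell_j^k=1-\frac1{2H}\Big(\sum_{h_{j-1}<h<h_j}r_h^k+\overline Q_j^k(z^k_{h_j})\Big)\in[0,1].$$
> 3. For each $j$, call $\sigma\in\Pi_j$ *consistent* if $\sigma_h(s_h^k)=a_h^k$ throughout block $j$. Let $q_j^k$ be the $\nu_j^k$-mass of the consistent policies. Multiply their weights by $\exp(-\gamma\ell_j^k/(q_j^k+\gamma))$ and normalize to obtain $\nu_j^{k+1}$.

### 3.2 Computational Efficiency

Algorithm 1 enumerates the covers and the block policies, so its running time can be exponential in $dB$. Unlike Wang et al. (2020), we make no claim of computational efficiency. Our results concern the amount of interaction.

## 4 Theoretical Guarantee

**Theorem 1.** *Suppose that Assumption 1 holds with $\zeta=0$. Run Algorithm 1 with $R=\min\{H,\lceil\sqrt{H\ln|\mathcal A|/(2\ln\rho)}\,\rceil\}$, where $\rho=9d\ln(2T)$. With probability at least $1-\delta$,*
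$$\mathrm{Reg}(K)\le20\rho H\sqrt{|\mathcal A|LT}\cdot\exp\Big(\sqrt{2H\ln|\mathcal A|\ln\rho}\Big),$$
*where $L=O(dH\log(2dT)+\log(1/\delta))$.*

For the lower bound, let $H_0$ be a sufficiently large absolute constant. We work in the range
$$H\ge H_0,\qquad H^{32}\le p\le2^H,\qquad2\le|\mathcal A|\le p,\tag{3}$$
and write
$$\Lambda=\sqrt{H\ln|\mathcal A|\ln p}.$$
In this range, $\Lambda\ge\sqrt H$ and $1\le\Lambda/\ln p\le\sqrt H$.

**Theorem 2.** *Under (3), there is a family of finite $p$-dimensional linear instances with $\zeta=0$, a fixed initial state and total reward at most $1$, with the following property. Any learner whose output has expected suboptimality at most $1/4$ on every member needs at least $e^{\Lambda/100}$ episodes. This holds even with a generative model.*

**Remark 1.** In the range (3), the sample complexity is $e^{\Theta(\Lambda)}$ with or without a generative model. The conversion from regret to sample complexity is carried out in Theorem 3.

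**Remark 2.** We have not optimized the power $32$. Shortening the horizon and padding the features gives a two-action lower bound of $\exp(\Omega(\min\{\sqrt H,p^{1/64}\}))$ for all large $p$ and $H$.

We first outline the two proofs.

**Regret as corruption.** Suppose that the blocks after $j$ have total regret $\Delta$, whatever states are handed to them. Then the labels at the end of block $j$ have total corruption $\Delta$. The eluder dimension bounds the resulting overestimation by $\widetilde O(d\Delta)$. Each boundary therefore multiplies the regret by $\rho$. The cost $|\mathcal A|^{B/2}$ of searching within a block enters additively and is not compounded. Balancing $\rho^R$ against $|\mathcal A|^{H/(2R)}$ gives Theorem 1.

**Guesses and random offers.** In the hard instance, the agent guesses a secret string in each of $R$ rounds. The current guess has a score that starts at $1$ and falls with wrong bits. Up to a known constant, the optimal value is a stake times the square of the total score $v$.

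After poor guesses, $v$ is small. The agent is then offered a random payment to quit. If it declines, it starts a new guess, whose value is proportional to $(1+v)^2$. For small $v$, the function $v^2$ is a convex function of $(1+v)^2$ with very small slope. It is therefore a mixture of such options with very small total weight. This lets the stake shrink by $p^{\Omega(1)}$ per round while $Q^*$ stays exactly quadratic in the score.

### 4.1 Analysis of the Confidence Bounds

The first lemma explains why no covering assumption is needed. Hanneke (2024) makes a corresponding observation for binary classes.

**Lemma 1.** *Each $\mathcal F_h$ has a $(1/T)$-cover $\mathcal G_h\subseteq\mathcal F_h$ of size at most $N$.*

*Proof.* Build a sequence of points, each $(1/T)$-independent of its predecessors, until it cannot be extended. It has at most $d$ points. Partition $\mathcal F_h$ by rounding the values at these points down to a grid of width $1/(T\sqrt d)$. There are at most $N$ cells.

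Two functions in one cell have Euclidean distance at most $1/T$ on the sequence. By maximality, they differ by at most $1/T$ everywhere. Choose one function from each nonempty cell. ∎

**Lemma 2.** *Let $z^1,\dots,z^K$ be points, and let each $e^k$ be a difference of two members of $\mathcal F_h$. If $\sum_{\tau<k}|e^k(z^\tau)|\le b$ for all $k$, then*
$$\sum_{k=1}^K|e^k(z^k)|\le1+3dH+2db\ln(2T).$$

*Proof.* Fix $x\ge1/T$. Process in order the indices $k$ with $|e^k(z^k)|>x$. Put $z^k$ in the first of a list of initially empty buckets on which $|e^k|$ sums to at most $x$.

At most $b/x$ buckets are skipped, so at most $b/x+1$ are ever used. Since the $\ell_2$ norm is at most the $\ell_1$ norm, each bucket is an $x$-independent sequence and has at most $d$ points. Hence at most $(b/x+1)d$ indices satisfy $|e^k(z^k)|>x$. As $|e^k|\le3H$,
$$\sum_k|e^k(z^k)|\le\frac KT+\int_{1/T}^{3H}\Big(\frac bx+1\Big)d\;\mathrm dx\le1+3dH+db\ln(3HT).$$
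Finally, $\ln(3HT)\le2\ln(2T)$. ∎

Fix $g_h^*\in\mathcal G_h$ with $\|g_h^*-Q_h^*\|_\infty\le\alpha$. Define the total gap from block $j$ onward by
$$\Delta_j=\sum_{k=1}^K\sum_{h>h_{j-1}}\mathrm{gap}_h^k,\qquad\Delta_{R+1}=0 .$$

We use Azuma's inequality in the following form. A martingale with at most $T$ increments, each of absolute value at most $H$, ends above $H\sqrt{2TL}$ with probability at most $e^{-L}$.

**Lemma 3.** *With probability at least $1-2TN^2e^{-L}$, the following holds for every $j$ with $\Delta_{j+1}+E\le\beta_j$. For all $k$, we have $\overline Q_j^k\ge Q^*_{h_j}-\alpha$ everywhere. Moreover,*
$$\sum_k\big(\overline Q_j^k-Q^*_{h_j}\big)(z^k_{h_j})\le\alpha T+dE+4d\beta_j\ln(2T).$$

*Proof.* By Azuma's inequality and a union bound, with the stated probability,
$$\Big|\sum_{\tau<k}u(z^\tau_{h_j})\sum_{h=h_j}^{H-1}\xi_h^\tau\Big|\le H\sqrt{2TL}\qquad\text{for all }j,\ k\text{ and }u\in\mathcal U_j.$$
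Fix $j$ as in the statement, and abbreviate $z^\tau=z^\tau_{h_j}$ and $g^*=g^*_{h_j}$. By (2) and the nonnegativity of the gaps,
$$\Big|\sum_{\tau<k}u(z^\tau)\big(g^*(z^\tau)-y_j^\tau\big)\Big|\le\alpha K+\Delta_{j+1}+H\sqrt{2TL}\le\Delta_{j+1}+E\le\beta_j .$$
Thus $g^*\in\mathcal C_j^k$ for every $k$, which proves the first claim.

Let $g^k\in\mathcal C_j^k$ have the largest value at $z^k$. Apply the test $\mathrm{sign}(g^k-g^*)$ to both $g^k$ and $g^*$, and subtract. This gives
$$\sum_{\tau<k}|g^k(z^\tau)-g^*(z^\tau)|\le2\beta_j .$$
Clipping to $[0,H]$ cannot increase the distance to $Q^*_{h_j}$, so
$$(\overline Q_j^k-Q^*_{h_j})(z^k)\le\alpha+|g^k(z^k)-g^*(z^k)|.$$
Now apply Lemma 2, and use $1+3dH\le dE$. ∎

### 4.2 Analysis of the Algorithm

We need the implicit-exploration bound of Neu (2015), and include a proof of the version we use.

Consider the following game with a finite set $\Pi$ of experts. In round $k$, an adaptive adversary assigns each expert to one of $M$ arms and gives each arm a loss in $[0,1]$. Write $\ell^k(\sigma)$ for the loss of the arm assigned to $\sigma$. The learner then draws $\sigma^k\sim\nu^k$.

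Let $q^k$ be the $\nu^k$-mass of the experts assigned to the played arm. Set $\widehat\ell^k(\sigma)=\ell^k(\sigma^k)/(q^k+\gamma)$ for those experts, and $\widehat\ell^k(\sigma)=0$ for the others. Starting from the uniform distribution, the learner updates $\nu^{k+1}\propto\nu^ke^{-\gamma\widehat\ell^k}$.

**Lemma 4.** *Let $L\ge\ln|\Pi|$ and $\gamma=\sqrt{L/(MK)}$. For any fixed $\sigma^*\in\Pi$, with probability at least $1-2|\Pi|e^{-L}$,*
$$\sum_k\big(\ell^k(\sigma^k)-\ell^k(\sigma^*)\big)\le6\sqrt{MKL}.$$

*Proof.* We may assume $L\le MK$, since otherwise the bound is trivial. The standard inequality for exponential weights with nonnegative losses is
$$\sum_k\langle\nu^k,\widehat\ell^k\rangle-\sum_k\widehat\ell^k(\sigma^*)\le\frac{\ln|\Pi|}\gamma+\frac\gamma2\sum_k\langle\nu^k,(\widehat\ell^k)^2\rangle .$$
Let $Y^k=\gamma\widehat\ell^k(\sigma^k)\in[0,1]$. Then $\langle\nu^k,\widehat\ell^k\rangle=\ell^k(\sigma^k)-Y^k$ and $\gamma\langle\nu^k,(\widehat\ell^k)^2\rangle\le Y^k$. Hence
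$$\sum_k\ell^k(\sigma^k)\le\sum_k\widehat\ell^k(\sigma^*)+\frac{\ln|\Pi|}\gamma+\frac32\sum_kY^k .$$

Condition on everything before the draw of $\sigma^k$, and use $e^y\le1+y+y^2$ on $[0,1]$. We have $\mathbb EY^k\le\gamma M$, so $\mathbb Ee^{Y^k}\le e^{2\gamma M}$. If the arm of $\sigma^*$ has mass $q$, then
$$\mathbb Ee^{\gamma\widehat\ell^k(\sigma^*)}\le1+\gamma\ell^k(\sigma^*)\frac{q(q+2\gamma)}{(q+\gamma)^2}\le e^{\gamma\ell^k(\sigma^*)}.$$
Put $L'=L-\ln|\Pi|$ and apply Markov's inequality to the two resulting supermartingales. Except with probability $2e^{-L'}$,
$$\sum_kY^k\le2\gamma MK+L',\qquad\sum_k\widehat\ell^k(\sigma^*)\le\sum_k\ell^k(\sigma^*)+\frac{L'}\gamma .$$
The regret is then at most $L/\gamma+3\gamma MK+\frac32L\le6\sqrt{MKL}$. ∎

**Lemma 5.** *Fix $j$. With probability at least $1-4N^Be^{-L}$, the following implication holds. If $\overline Q_j^k\ge Q^*_{h_j}-\alpha$ everywhere for all $k$, then*
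$$\Delta_j-\Delta_{j+1}\le15H\sqrt{MTL}+3\alpha T+\sum_k\big(\overline Q_j^k-Q^*_{h_j}\big)(z^k_{h_j}).$$

*Proof.* Generate block $j$ of episode $k$ as follows. When its first state is reached, grow a tree from that state by independently sampling a successor for every action at every node. Only then draw $\sigma_j^k$, and follow it down the tree. This leaves the law of the interaction unchanged.

The tree has at most $M$ action sequences, and each $\sigma\in\Pi_j$ follows one of them. Let $W^k(\sigma)$ be the rewards on that path before step $h_j$, plus $\overline Q_j^k$ at its last state-action pair. Define $W_*^k(\sigma)$ in the same way with $Q^*_{h_j}$ in place of $\overline Q_j^k$.

The tree and $\overline Q_j^k$ are fixed before $\sigma_j^k$ is drawn. A policy follows the played path exactly when it is consistent in the sense of Algorithm 1. So the learner of block $j$ is playing the game of Lemma 4, with losses $1-W^k/(2H)$. Let $\sigma^*\in\Pi_j$ be greedy for the functions $g_h^*$. Except with probability $2N^Be^{-L}$,
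$$\sum_kW^k(\sigma^*)\le\sum_kW^k(\sigma_j^k)+12H\sqrt{MKL}.\tag{4}$$

Let $V^k$ be the optimal value of the root. Every action of $\sigma^*$ has gap at most $2\alpha$. By (1), given the past and the root, the variable $W_*^k(\sigma^*)\in[0,H]$ has mean at least $V^k-2B\alpha$. Except with probability $e^{-L}$,
$$\sum_kV^k\le\sum_kW_*^k(\sigma^*)+2\alpha T+H\sqrt{2TL}.\tag{5}$$

Next apply (1) to the played paths. Azuma's inequality, in the filtration of the actual interaction, gives except with probability $e^{-L}$
$$\Delta_j-\Delta_{j+1}\le\sum_k\big(V^k-W_*^k(\sigma_j^k)\big)+H\sqrt{2TL}.\tag{6}$$

The hypothesis gives $W_*^k(\sigma^*)\le W^k(\sigma^*)+\alpha$. By definition, $W^k(\sigma_j^k)-W_*^k(\sigma_j^k)=(\overline Q_j^k-Q^*_{h_j})(z^k_{h_j})$. Combining these facts with (4)–(6) proves the claim, since $12+2\sqrt2<15$. ∎

**Proposition 1.** *Under Assumption 1, for any $1\le R\le H$, Algorithm 1 satisfies with probability at least $1-\delta$*
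$$\mathrm{Reg}(K)\le\rho^R\big(20H\sqrt{MTL}+4\zeta T\big).$$

*Proof.* Work on the event of Lemma 3 and the events of Lemma 5 for all $j$. We prove $\Delta_{j+1}+E\le\beta_j$ by downward induction on $j$.

The case $j=R$ is an equality. Suppose that the claim holds for some $j\ge1$. The two lemmas give
$$\Delta_j-\Delta_{j+1}\le E+dE+4d\beta_j\ln(2T).$$
Since $E\le\beta_j$,
$$\Delta_j+E\le\big(2+d+4d\ln(2T)\big)\beta_j\le\rho\beta_j=\beta_{j-1}.$$
This completes the induction, so $\Delta_1+E\le\rho^RE$.

By (1),
$$\mathrm{Reg}(K)=\Delta_1-\sum_k\sum_{h<H}\xi_h^k+\sum_k\Big(\sum_hr_h^k-V_1^{\pi^k}(s_1^k)\Big).$$
Except with probability $2e^{-L}$, the two martingale terms total at most $2H\sqrt{2TL}\le E$. Therefore $\mathrm{Reg}(K)\le\rho^RE$, and $E\le20H\sqrt{MTL}+4\zeta T$. The total failure probability is at most
$$(2TN^2+4RN^B+2)e^{-L}\le8TN^{H+1}e^{-L}=\delta.\qquad∎$$

*Proof of Theorem 1.* Let $x=\sqrt{H\ln|\mathcal A|/(2\ln\rho)}$. The choice of $R$ gives $R\le x+1$ and $B\le H/x+1$. Hence
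$$\rho^R\sqrt M\le\rho\sqrt{|\mathcal A|}\,\exp\Big(x\ln\rho+\frac{H\ln|\mathcal A|}{2x}\Big)=\rho\sqrt{|\mathcal A|}\,\exp\Big(\sqrt{2H\ln|\mathcal A|\ln\rho}\Big).$$
Substitute this into Proposition 1. ∎

### 4.3 Analysis of the Lower Bound

Assume (3). In this subsection $R$ is the number of rounds, with $1\le R\le H/4$. Set
$$B=\lfloor H/R\rfloor-1,\qquad t=\lfloor\log_2|\mathcal A|\rfloor,\qquad m=Bt,\qquad n=\lfloor p^{1/8}\rfloor,\qquad\Gamma=\frac{mR}n .$$
A round has $B$ guessing steps, and each step supplies $t$ bits of an $m$-bit guess. We have $B\ge H/(2R)$, $mR\le H^2$ and $n\ge\max\{H^4,p^{1/9}\}$. It follows that
$$m\ge\frac{H\ln|\mathcal A|}{4R},\qquad\Gamma\le n^{-1/2}\le\min\Big\{p^{-1/18},\frac1{20}\Big\}.\tag{7}$$

We first construct the score. It uses random tuples, as in the randomized graph products of Berman and Schnitger (1992).

**Lemma 6.** *For secrets $\theta\in\{0,1\}^m$ and binary words $x$ of length at most $m$, there are scores $\kappa_\theta(x)\in\{0,\frac1n,\dots,1\}$ with the following properties.*

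- *(a) The empty word has score $1$. Appending bits never raises the score. Appending the corresponding bits of $\theta$ leaves it unchanged.*
- *(b) If $|x|=m$ and $x$ agrees with $\theta$ in at most $3m/4$ positions, then $\kappa_\theta(x)\le m/n$.*
- *(c) $\kappa_\theta(x)=\langle\psi(x),\chi(\theta)\rangle$ for vectors in $\mathbb R^q$, where $1+q^2\le p$, $\|\psi(x)\|_2\le1$ and $\|\chi(\theta)\|_2^2\le q$.*

*Proof.* Let $D=\lceil\log_{4/3}n\rceil$. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,m\}^D$. A fixed set of at most $3m/4$ positions contains all entries of a given tuple with probability at most $1/n$. It therefore contains more than $m$ of the tuples with probability at most
$$\binom n{m+1}n^{-(m+1)}\le\frac1{(m+1)!}\le2^{-m}.$$
There are fewer than $2^m$ such sets. We can thus fix the tuples so that each set contains at most $m$ of them.

Let $\kappa_\theta(x)$ be the fraction of tuples containing no position $e\le|x|$ with $x_e\ne\theta_e$. Properties (a) and (b) follow.

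For (c), index coordinates by pairs $(i,\sigma)$ with $1\le i\le n$ and $\sigma\in\{0,1\}^D$. Then $q=n2^D\le2n^{3.5}$, so $1+q^2\le n^8\le p$. Put
$$\chi(\theta)_{i,\sigma}=\frac{\sqrt q}n\,\mathbb 1[\theta_{I_i}=\sigma],\qquad\psi(x)_{i,\sigma}=\frac1{\sqrt q}\,\mathbb 1\big[x_{I_{i,l}}=\sigma_l\text{ whenever }I_{i,l}\le|x|\big].$$
Their inner product is $\kappa_\theta(x)$. Also $\|\psi(x)\|_2\le1$ and $\|\chi(\theta)\|_2^2=q/n$. ∎

The next lemma supplies the random offer.

**Lemma 7.** *There are $0<\lambda\le\Gamma$ and a finitely supported random variable $b\in[0,\Gamma]$ such that*
$$v^2=\lambda\,\mathbb E\big[\big((1+v)^2-(1+b)^2\big)_+\big]\qquad\text{for all }v\in\{0,\tfrac1n,\dots,\Gamma\}.$$

*Proof.* Let $v_i=i/n$ for $0\le i\le mR$. The piecewise linear function through the points $((1+v_i)^2,v_i^2)$ has successive slopes
$$\lambda_i=\frac{v_{i+1}^2-v_i^2}{(1+v_{i+1})^2-(1+v_i)^2}=\frac{2i+1}{2n+2i+1},\qquad0\le i<mR.$$
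These are positive and increasing. With $\lambda_{-1}=0$, the function equals
$$y\mapsto\sum_{i=0}^{mR-1}(\lambda_i-\lambda_{i-1})\big(y-(1+v_i)^2\big)_+ .$$
Take $\lambda=\lambda_{mR-1}\le\Gamma$, and let $b=v_i$ with probability $(\lambda_i-\lambda_{i-1})/\lambda$. ∎

**The MDP $\mathcal M_\theta$.** Define stakes $c_j$ and offsets $o_j$ by
$$c_j=\tfrac12\lambda^{j-1},\qquad o_R=0,\qquad o_j=o_{j+1}+c_{j+1}\mathbb E(1+b)^2\quad(j<R).$$
Since $\lambda\le1/20$, we have $4\sum_{i\ge2}c_i\le1/8$. Using $(1+b)^2\le4$ and $j^2\le4^{j-1}$, we get
$$o_j\le\tfrac18,\qquad o_{j+1}+c_{j+1}(1+b)^2\le\tfrac18,\qquad c_jj^2\le\tfrac12.\tag{8}$$

Every step has two special states, *win* and *null*. Every action at win earns reward $1$ and leads to null, which is absorbing. All other rewards are zero. To *pay* $y$ means to move to win with probability $y$ and to null otherwise. Fix a surjection from $\mathcal A$ onto $\{0,1\}^t$. The other states are of two kinds.

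*Guessing states.* A guessing state of round $j\le R$ is a tuple $(x^1,\dots,x^{j-1};x)$. The completed guesses $x^1,\dots,x^{j-1}$ have length $m$. The current word $x$ has length $it$ for some $0\le i<B$. The state belongs to step $(j-1)(B+1)+i+1$.

An action appends its $t$ bits to $x$, producing $x'$. Define the total score
$$v=\kappa_\theta(x^1)+\dots+\kappa_\theta(x^{j-1})+\kappa_\theta(x').\tag{9}$$
The transition is as follows.

- If $|x'|<m$, move to $(x^1,\dots,x^{j-1};x')$.
- If $|x'|=m$, and either $v>\Gamma$ or $j=R$, pay $o_j+c_jv^2$.
- Otherwise set $x^j=x'$, draw $b$ as in Lemma 7, and move to the offer state $(x^1,\dots,x^j;b)$.

*Offer states.* An offer state $(x^1,\dots,x^j;b)$, with $j<R$, belongs to step $j(B+1)$. One fixed action *continues* to the guessing state $(x^1,\dots,x^j;\varnothing)$. Every other action *quits* and pays $o_{j+1}+c_{j+1}(1+b)^2$.

The initial state is the empty guess of round $1$. All payments are valid probabilities by (8). Each can be collected within the horizon, because $R(B+1)\le H$. Only the transitions that complete a guess depend on $\theta$.

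**Lemma 8.** *There is a feature map $\phi$ into the unit ball of $\mathbb R^p$, independent of $\theta$, such that $Q^*=\langle\phi,w_\theta\rangle$ at every state-action pair of $\mathcal M_\theta$, with $\|w_\theta\|_2\le\sqrt p$.*

*Proof.* We show by backward induction that every action at a guessing state of round $j$ has value
$$Q^*=o_j+c_jv^2,\tag{10}$$
with $v$ as in (9).

First observe a consequence of (10) at a given state. Scores are nonnegative, so Lemma 6(a) shows that it is optimal to append the true bits. Hence
$$V^*(x^1,\dots,x^{j-1};x)=o_j+c_j\Big(\sum_{i<j}\kappa_\theta(x^i)+\kappa_\theta(x)\Big)^2.\tag{11}$$

If an action leads to a payment, then (10) holds by definition. If it leads to another guessing state, then (10) follows from (11) at that state.

Suppose that it leads to an offer, so $v\le\Gamma$. By (11) and $\kappa_\theta(\varnothing)=1$, continuing is worth $o_{j+1}+c_{j+1}(1+v)^2$. The value of the action is therefore
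$$\begin{aligned}o_{j+1}+c_{j+1}\mathbb E\max\{(1+v)^2,(1+b)^2\}&=o_j+\lambda c_j\,\mathbb E\big[\big((1+v)^2-(1+b)^2\big)_+\big]\\&=o_j+c_jv^2,\end{aligned}$$
by Lemma 7. This proves (10) at all guessing states, whether or not they are reachable.

Now take $w_\theta=(1,\chi(\theta)\otimes\chi(\theta))$, whose squared norm is at most $1+q^2\le p$. Define the features as follows.

| State and action | Feature vector |
|---|---|
| Guess in round $j$ | $(o_j,\ c_j\Psi\otimes\Psi)$, with $\Psi=\sum_{i<j}\psi(x^i)+\psi(x')$ |
| Continue after round $j$ | $(o_{j+1},\ c_{j+1}\Psi\otimes\Psi)$, with $\Psi=\sum_{i\le j}\psi(x^i)+\psi(\varnothing)$ |
| Quit after round $j$ | $(o_{j+1}+c_{j+1}(1+b)^2,\ 0)$ |
| Win | $(1,0)$ |
| Null | $(0,0)$ |

By Lemma 6(c), (10) and (11), their inner products with $w_\theta$ equal $Q^*$. By (8), their norms are at most $1$. Pad all vectors with zeros to dimension $p$. ∎

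Let $\mathcal M_0$ be the MDP on the same states in which a completed guess always leads to a random offer when $j<R$, and pays $0$ when $j=R$. It does not depend on $\theta$. Quitting is its only source of reward, so by (8) every policy earns at most $1/8$ in it.

**Lemma 9.** *Consider MDPs indexed by $\theta$, each with optimal value at least $1/2$. Suppose that they share their features and differ from $\mathcal M_0$ only in their kernels $P_\theta$. Suppose also that, for uniform $\theta$ and every state-action pair $z$,*
$$\mathbb E_\theta\,\mathrm{TV}\big(P_\theta(\cdot\mid z),P_0(\cdot\mid z)\big)\le\eta.$$
*If a learner makes at most $KH$ queries and has expected suboptimality at most $1/4$ for every $\theta$, then $K+1\ge1/(8H\eta)$.*

*Proof.* Run the output policy for one more episode, using $H$ further queries. Couple the runs under $P_\theta$ and $P_0$ one query at a time. The total variation distance between their transcripts is at most
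$$\mathbb E_0\sum_i\mathrm{TV}\big(P_\theta(\cdot\mid z_i),P_0(\cdot\mid z_i)\big),$$
where $z_i$ is the $i$-th query under $P_0$.

The law of these queries does not depend on $\theta$. The average distance is thus at most $(K+1)H\eta$. Returns lie in $[0,1]$, so the average value of the output policy is at most $1/8+(K+1)H\eta$. By hypothesis it is at least $1/4$. ∎

*Proof of Theorem 2.* The MDPs $\mathcal M_\theta$ are linear instances by Lemma 8. Guessing $\theta$ in the first round gives $v=1>\Gamma$ and pays at least $1/2$.

Fix a state-action pair that completes a guess. It involves at most $R$ words of length $m$. By Hoeffding's inequality, the probability that any of them agrees with a uniform $\theta$ in more than $3m/4$ positions is at most $Re^{-m/8}$.

Outside that event, Lemma 6(b) gives $v\le\Gamma$. If $j<R$, the transition then equals that of $\mathcal M_0$. If $j=R$, it differs in total variation by $c_Rv^2\le\Gamma^R$. Thus Lemma 9 applies with
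$$\eta=Re^{-m/8}+\Gamma^R.\tag{12}$$

Choose $R=\lceil\Lambda/\ln p\rceil$. Then $R\le2\Lambda/\ln p\le2\sqrt H\le H/4$. By (7), $m\ge\Lambda/8$ and $\Gamma^R\le e^{-\Lambda/18}$. Hence $\eta\le2He^{-\Lambda/64}$, and
$$K+1\ge\frac{e^{\Lambda/64}}{16H^2}.$$
Since $\Lambda\ge\sqrt H$, this gives $K\ge e^{\Lambda/100}$ when $H_0$ is large enough. ∎

## 5 Model Misspecification

An approximation error $\zeta$ is multiplied by $\rho$ at every block boundary, which limits how many blocks the algorithm can use. In the hard instance, the same error lets us end the game after fewer rounds, which leaves room for a longer secret. These two effects match.

Let $K^*(\zeta)$ be the least number of episodes with which some learner has expected suboptimality at most $1/4$ on every $p$-dimensional linear instance with error at most $\zeta$. We read $1/\ln(1/\zeta)$ as $0$ when $\zeta=0$.

**Theorem 3.** *Under (3), for every $0\le\zeta\le p^{-4}$,*
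$$\ln K^*(\zeta)=\Theta\Big(\Lambda+\frac{\Lambda^2}{\ln(1/\zeta)}\Big),$$
*with absolute constants. This holds both for online access and with a generative model.*

*Proof.* **Upper bound.** Run Algorithm 1 with
$$K=\Big\lceil\exp\Big(16\Lambda+\frac{16\Lambda^2}{\ln(1/\zeta)}\Big)\Big\rceil,\qquad R=\min\Big\{\Big\lceil\frac\Lambda{\ln p}\Big\rceil,\Big\lfloor\frac{\ln(1/\zeta)}{4\ln p}\Big\rfloor\Big\},\qquad\delta=\frac1T .$$
Note that $1\le R\le H$. Output one of $\pi^1,\dots,\pi^K$ uniformly at random. Its expected suboptimality is $\mathbb E\,\mathrm{Reg}(K)/K$.

Here $\ln T=O(H^2)$, so $d=O(pH^2)$, $\rho=O(pH^4)$ and $L=O(pH^5)$. For large $H_0$, both $\rho$ and $L$ are at most $p^2$. The choice of $R$ gives
$$\rho^R\le e^{4\Lambda},\qquad\rho^R\zeta\le\sqrt\zeta,\qquad\ln M\le\frac{2H\ln|\mathcal A|}R\le2\Lambda+\frac{16\Lambda^2}{\ln(1/\zeta)}.$$
By Proposition 1 and $e^\Lambda\ge p$, the expected suboptimality is at most
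$$20\rho^R\sqrt{\frac{H^3ML}K}+4H\rho^R\zeta+\frac1K\le20H^{3/2}p\,e^{-3\Lambda}+\frac{4H}{p^2}+\frac1K\le\frac14 .$$

**Lower bound.** If $\ln(1/\zeta)\ge\Lambda$, then Theorem 2 suffices. Otherwise use the construction of Section 4.3 with
$$R=\Big\lceil\frac{18\ln(1/\zeta)}{\ln p}\Big\rceil\le\frac{19\ln(1/\zeta)}{\ln p}\le19\sqrt H\le\frac H4 .$$
By (7), $\Gamma^R\le\zeta$.

Modify $\mathcal M_\theta$ so that the last round pays $0$ whenever $v\le\Gamma$. This changes $Q^*$ at that step by at most $\Gamma^R$. Earlier Bellman backups are unchanged and are nonexpansive in the supremum norm. So the modified MDP is a linear instance with error at most $\zeta$. Its optimal value is still at least $1/2$.

The second term of (12) now disappears, so Lemma 9 applies with $\eta=Re^{-m/8}$. By (7), $m\ge\Lambda^2/(76\ln(1/\zeta))$. Therefore
$$K+1\ge\frac1{8H^2}\exp\Big(\frac{\Lambda^2}{608\ln(1/\zeta)}\Big).$$
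In this case $\Lambda^2/\ln(1/\zeta)>\Lambda\ge\sqrt H$, and the claim follows. ∎

**Remark 3.** The upper bound uses linearity only through $d=O(p\log(2pT))$. It therefore holds for every class whose eluder dimension obeys that bound.

**Remark 4.** For $\zeta=p^{-c}$ with $4\le c\le\Lambda/\ln p$, the sample complexity is $|\mathcal A|^{\Theta(H/c)}$. Thus the exponential barrier of Du et al. (2020) persists at every fixed inverse-polynomial error. Once $\zeta\le e^{-\Lambda}$, the exponent has the same order as under exact realizability.

## 6 Conclusion

When a class of bounded eluder dimension is only known to contain $Q^*$, the cost of learning grows as $\exp(\widetilde\Theta(\sqrt H))$. An online algorithm attains this rate for general classes. Two actions and linear features already force it, even with a generative model. The polynomial guarantee of Wang et al. (2020) therefore requires some assumption beyond realizability, while the eluder dimension alone reduces the exponent from $H$ to about $\sqrt H$.

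We have not determined the leading constant in the exponent. We also do not know whether an online algorithm with a regression oracle can achieve the same rate in running time.
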